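# When Is a Larger Privacy Budget More Informative? Thresholds for Sequential Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential differential privacy (SDP) protects both the items in a user's history and their order. Lin, Pan and Ming enforce it with a variant of randomized response that swaps items. For ordinary randomized response, the output at a smaller budget $\epsilon'$ can always be simulated from the output at a larger budget $\epsilon$. However, we show that this fails for the SDP mechanism. For histories of $L$ items out of $m$ and every $\epsilon'\ge\ln2$, we determine how large $\epsilon$ must be, up to an absolute additive constant. For fixed $L$ and $\epsilon'$, the threshold is $(1-\frac1L)\ln m+\frac1L\ln(e^{\epsilon'}-1)+o(1)$. For complete rankings and $\epsilon'\ge\ln6$, it is given exactly by the vanishing of a Hahn polynomial. The same thresholds decide whether any two optimally accurate SDP releases can share one budget. Finally, for long histories we give a task that is solved with probability $1-o(1)$ from the more private output, but only with probability $o(1)$ from the less private one.

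## I. Introduction

Recommender systems increasingly learn from interaction histories collected by other services. Such a history reveals which items a user chose and in which order. To share it safely, Lin, Pan and Ming [1] introduced SDP and a system called PriCDSR. Its random mechanism perturbs a history once, and the receiving service trains its own model on the result.

The owner of the data must choose a privacy budget without knowing what the receiver will compute. The usual assumption is that a larger budget gives a more informative release. For randomized response (RR), this holds in the strongest sense, because the receiver can add noise and reproduce the release at any smaller budget. The same property allows an owner to serve two receivers at different budgets while paying only for the larger one.

However, the mechanism of PriCDSR also swaps items, and the experiments in [1] report scores that are not monotone in the budget. This suggests a question that appears not to have been asked: *when can the release at one budget be simulated from the release at a larger budget?*

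In this paper, we answer this question. Our contributions are the following:

(i) we locate the threshold for simulation within an absolute additive constant, and within $o(1)$ for large item sets (Theorem 1);

(ii) we find it exactly for histories of length two and for complete rankings, where the required gap $\epsilon-\epsilon'$ is $2\ln m-1.300\ldots+o(1)$ as $m,\epsilon'\to\infty$ (Theorem 2);

(iii) we show that the obstruction applies to every optimally accurate SDP mechanism (Theorem 3);

(iv) we show that the smaller budget can win by the largest possible margin, and that for $\epsilon'=\ln m+O(1)$ and gaps below $\ln2$ this begins at length $\sqrt m$ (Theorem 4).

## II. Related Work

### A. Differential Privacy for Sequences

Ye et al. [2] protect the order of the values in a time series. Benvenuti et al. [3] protect the symbols of a word under Hamming adjacency. SDP [1] covers both kinds of change. These works study one release at a given budget.

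### B. Comparing and Combining Privacy Budgets

Simulation by post-processing is the order of Blackwell [4], which Chatzikokolakis et al. [5] apply to private mechanisms. Xiao et al. [6] and Pan [7] coordinate RR across privacy levels without loss, and Koufogiannis et al. [8] do so for Laplace noise. Andersson et al. [9] treat additive noise families ordered by convolution, and Wang et al. [10] give multi-tier schemes for further mechanisms. These results do not decide whether the noise used for SDP is ordered in this way.

### C. Ewens Measures

On complete rankings, the mechanism of [1] without its blank symbol is the standard transposition sampler for the Ewens measure [11]. The closest earlier result is due to De, O'Donnell and Servedio [12]. They show that this noise is not invertible at small integer values of $e^\epsilon$, which obstructs simulation at those isolated budgets. We show that the failure extends over whole intervals, far into the invertible range, and we find where it ends.

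Our tools have several sources. Our recursion is a variant of the orthogonality relations of Weingarten calculus, which Collins and Matsumoto [13] use to obtain uniform bounds. Formulas like Lemma 5 are known for moments of random matrices [14]. The first step in Theorem 3 is in the spirit of the optimality arguments of Alvim et al. [15] on symmetric graphs.

## III. Preliminaries

### A. Problem Definition

The mechanism of [1] treats users independently, so we consider one user. A *history* is a word of $L$ distinct items from $[m]$, and $\mathcal X_{m,L}$ is the set of histories. Unless stated otherwise,
$$m>L\ge2,\qquad d=m-L,\qquad a=e^{\epsilon'},\qquad b=e^{\epsilon},\qquad 2\le a<b .$$
We write $(t)_n=t(t+1)\cdots(t+n-1)$.

**Definition 1 (SDP [1]).** Two histories are *neighbours* if they differ by one substitution or one swap. Thus the neighbours of $x$ are the words $(x_\ell\;v)x$ obtained by exchanging the names of the items $x_\ell$ and $v\ne x_\ell$. A mechanism is $\epsilon$-SDP if the probability of each output changes by a factor of at most $e^\epsilon$ between neighbours.

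**Definition 2 (The Mechanism [1]).** For $\ell=1,\dots,L$, the mechanism $\mathcal M_\epsilon$ draws $y_\ell$ from the blank symbol $0$ and the items not yet output. The current entry of position $\ell$ has weight $e^\epsilon$, and every other candidate has weight $1$. If $y_\ell$ is an item that currently occupies a later position, the current entry of position $\ell$ moves there. We write $\mathcal E_\epsilon$ for the same procedure without the candidate $0$.

**Definition 3 (Simulation).** A mechanism $\mathcal M$ *simulates* $\mathcal M'$ if there is a random map $K$ such that $K(\mathcal M(x))$ and $\mathcal M'(x)$ have the same law for every $x$.

By Blackwell's theorem [4], simulation fails exactly when some decision problem is solved strictly better from $\mathcal M'$ than from $\mathcal M$.

The model of [1] also allows inputs padded with zeros. We exclude them because the guarantee of [1, Theorem 1] does not hold for them. No swap is made when a zero is drawn, so the neighbours $(0,1,2)$ and $(0,2,1)$ produce $(1,0,2)$ with probabilities in the ratio $e^{2\epsilon}$. Note that an impossible simulation remains impossible on a larger set of inputs.

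### B. The Output Distribution

**Definition 4 (Diagram).** The *diagram* of $(x,y)$ is the digraph on $[m]$ with arcs $x_\ell\to y_\ell$. It consists of cycles and exactly $d$ paths, where a loop is a cycle and an isolated vertex is a path. Let $c(x,y)$ be the number of cycles. We write $C_j$ and $P_j$ for a cycle and a path with $j$ arcs, use $+$ for disjoint union, and omit isolated vertices.

**Lemma 1.** *Let $\theta=e^\epsilon$. Then*
$$\Pr[\mathcal E_\epsilon(x)=y]=\frac{\theta^{c(x,y)}}{\prod_{i=1}^L(\theta+m-i)}.\tag{1}$$
*This channel is symmetric and $\epsilon$-SDP. Its restriction to any set of positions is $\mathcal E_\epsilon$ for the shorter length. The output $\mathcal M_\epsilon(x)$ is distributed as $\mathcal E_\epsilon(x)$ with an independent set of positions erased. Given $z$ earlier erasures, position $\ell$ is erased with probability $1/(\theta+m-\ell+1+z)$.*

*Proof.* Draw the arc $x_i\to y_i$ whenever a non-blank $y_i$ is output. By induction, before step $\ell$ the entry in each position $j\ge\ell$ is the first vertex of the path ending at $x_j$. Hence a step has weight $\theta$ exactly when it closes a cycle. This gives (1), the erasure probabilities, and formula (1) on the non-blank positions given the erased set.

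Summing (1) over $y_L$ gives (1) for length $L-1$, and (1) is symmetric in the positions. This proves the restriction property. Finally, $c(x,y)=c(y,x)$, and a substitution or swap changes $c$ by at most one. ∎

## IV. The Simulation Matrix

In this section, we reduce simulation to the nonnegativity of one matrix and derive a recursion for its entries.

### A. Feasibility

Let $G_\theta(x,y)=\theta^{c(x,y)}$, and let $\mathcal C_\theta(m,L)$ be the cone of nonnegative combinations of its columns. Here we also allow $m=L$ and $L=1$. We call $(m,L)$ *feasible* if $\mathcal C_a(m,L)\subseteq\mathcal C_b(m,L)$. By relabelling items, it is enough that one column of $G_a$ lies in $\mathcal C_b(m,L)$.

**Lemma 2.**

*(i) $\mathcal E_\epsilon$ simulates $\mathcal E_{\epsilon'}$ if and only if $(m,L)$ is feasible.*

*(ii) For $L\le m'\le m$, restriction maps $\mathcal C_\theta(m,L)$ into $\mathcal C_\theta(m',L)$. If $(m,L)$ is feasible, so is $(m',L')$ whenever $L'\le L$ and $L'\le m'\le m$. The cones for $(L+1,L)$ and $(L+1,L+1)$ can be identified.*

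*(iii) If $\mathcal M_\epsilon$ simulates $\mathcal M_{\epsilon'}$, then $(m,L)$ is feasible. The converse holds if $b-a\ge L-1$.*

*Proof.* (i) Feasibility means that $G_a=G_bK$ for some $K\ge0$. Averaging $K$ over relabellings makes its row sums equal, so it can be normalized to a random map.

(ii) By Lemma 1, the likelihood of an output with blanks is a nonnegative combination of columns. After restriction, an output item outside $[m']$ has no outgoing arc and acts as a blank. Summing a column over $x_L$ gives $\theta+m-L$ times a column for length $L-1$. If $m=L+1$, appending to each word its missing item closes the only path, which multiplies $G_\theta$ by $\theta$.

(iii) All likelihoods of $\mathcal M_\epsilon$ lie in $\mathcal C_b$, and those of $\mathcal M_{\epsilon'}$ include multiples of the columns of $G_a$. This gives the first claim. If $b-a\ge L-1$, the erasure probability of $\mathcal M_\epsilon$ at each step is at most that of $\mathcal M_{\epsilon'}$, whatever happened earlier. Hence the erased sets can be coupled to be nested. We enlarge the erased set by this coupling and apply (i) and (ii) to the remaining positions. ∎

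### B. A Recursion

Fix $d\ge0$. On $\mathcal X_{n+d,n}$, let $W=G_b^{-1}G_a$ when the inverse exists. Feasibility then means that $W\ge0$ entrywise. An entry depends only on the isomorphism type $\pi$ of its diagram, so we write $W(\pi)$. In particular, $W$ is symmetric. We set $W=1$ on the diagram without arcs.

For an arc $e=(u\to z)$ of $\pi$, let $\pi/e$ be the result of contracting $e$, or of deleting its vertex if $e$ is a loop. For $v\ne z$, let $\pi^v$ be the diagram in which $e$ ends at $v$ and the arc that ended at $v$, if any, ends at $z$.

**Lemma 3.** *Suppose that $b>n$, or that $d=0$ and $b>n-1$. Then $G_b$ is invertible, and every diagram with $n$ arcs satisfies*
$$bW(\pi)+\sum_{v\ne z}W(\pi^v)=a^{\mathbf 1[u=z]}\,W(\pi/e).\tag{2}$$

*Proof.* Let $S(x,x')=1$ if $x'=(x_n\;v)x$ for some $v\ne x_n$, and $0$ otherwise. Then $S$ is the sum of $n-1$ symmetric permutation matrices and the adjacency matrix of disjoint cliques of size $d+1$. Its eigenvalues are at least $-n$, and at least $1-n$ if $d=0$. Thus $b+S$ is invertible.

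Let $H$ be a function of diagrams with $n-1$ arcs. Define $\hat H(x,y)=0$ if $x_n\ne y_n$, and otherwise apply $H$ to the diagram with the loop at $x_n$ removed. The matrix $\hat H$ is block diagonal, with copies of $H$ as blocks. If $x_n\neq y_n$, the only contributing term of $(S\hat H)(x,y)$ is $x'=(x_n\;y_n)x$. Hence, with $e$ the last arc,
$$((\theta+S)\hat H)(x,y)=\theta^{\mathbf 1[x_n=y_n]}H(\pi/e).$$
In particular $G_\theta=(\theta+S)\hat G_\theta$, which gives invertibility by induction. By symmetry $W=G_aG_b^{-1}$, so $W(b+S)=(a+S)\hat W$. This is (2). ∎

We need two forms of (2). Let $\rho^{v,t}$ be the diagram $\rho$ with the component of $v$ lengthened by $t$ arcs. Take $e$ on the new cycle of $\rho+C_t$. A vertex $v$ on that cycle splits it, and a vertex of $\rho$ absorbs it. Multiplying by $b^{t-1}$ and summing over $t\le j$ gives
$$b^jW(\rho+C_j)=aW(\rho)-\sum_{t=1}^jb^{t-1}\Big[\sum_{i=1}^{t-1}W(\rho+C_i+C_{t-i})+\sum_{v\in\rho}W(\rho^{v,t})\Big].\tag{3}$$

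For $d\ge1$ and a diagram $\pi$ with $n$ arcs, put
$$Q=b+d-1,\qquad q=Q/b,\qquad V(\pi)=Q^nW(\pi).$$
Let $e$ be the last arc of a path of length $j$. If $v$ is the last vertex of one of the other $d-1$ paths, then $\pi^v\cong\pi$. If $v$ is on the same path, a cycle is cut off. For acyclic $\pi$, we obtain
$$V(\pi)=V(\pi_1)-\frac1Q\Big[\sum_{i=1}^jV(\pi_i+C_i)+\sum_{\pi'}V(\pi')\Big].\tag{4}$$
Here $\pi_i$ is $\pi$ with that path shortened by $i$ arcs, and $\pi'$ runs over $n-j$ acyclic diagrams with $n$ arcs.

**Lemma 4.** *Fix $d$ and $n$, and consider values of $b$ allowed by Lemma 3.*

*(i) Suppose that $W\ge0$ on diagrams with $n$ arcs. Then $W\ge0$ on all diagrams with at most $n$ arcs. Among these, adding a loop multiplies $W$ by at most $a/b$. Lengthening a component by one arc multiplies it by at most $1/b$, and by at most $1/Q$ for a path.*

*(ii) Suppose that for every $b>b_1$, nonnegativity of $W$ on diagrams with $n$ arcs forces strict positivity. Then $(n+d,n)$ is feasible for all $b\ge b_1$.*

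*Proof.* (i) Every smaller diagram is obtained by contractions, so (2) gives nonnegativity. The bounds follow by dropping terms from the sum in (2), keeping the $d-1$ copies of $W(\pi)$ in the case of a path.

(ii) Since $G_b/b^n\to I$, we have $W>0$ for large $b$. The set of $b>b_1$ with $W>0$ is open, and it is relatively closed by assumption. It is therefore all of $(b_1,\infty)$, and continuity covers $b_1$. ∎

### C. A Toy Example

We illustrate the recursion on histories of length two.

**Proposition 1.** *The pair $(m,2)$ is feasible if and only if $b(b-2a)\ge(a-1)(m-3)$.*

*Proof.* For $p=W(P_1)$ and $r=W(C_1)$, equation (2) reads $Qp+r=1$ and $br+dp=a$. Hence $p>0$ and $r/p=(aQ-d)/(b-a)\ge d/(b-2)$.

Let $X,Y,Z,U,T$ be the values of $W$ at $P_2$, $P_1+C_1$, $C_2$, $C_1+C_1$ and $P_1+P_1$. The last diagram exists only if $d\ge2$. Equation (2) gives
$$\begin{aligned}
bX+2Y+(d-1)T&=p,& bY+2X+(d-1)T&=ap,\\
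QY+U+X&=r,& bZ+U+dX&=r,\\
QX+Y+Z&=p,& bU+Z+dY&=ar,
\end{aligned}$$
and $QT+X+Y=p$ if $d\ge2$.

The first row gives $Y-X=\delta:=(a-1)p/(b-2)$. The second gives $Z-X=q\delta$. Then $Q(T-X)=Z-X>0$, and $(b-1)(U-Z)=(a-1)r-d\delta\ge0$. Thus $X$ is the smallest entry. Finally,
$$(Q+2)X=p-(1+q)\delta=p\,\frac{b(b-2a)-(a-1)(d-1)}{b(b-2)}.\qquad∎$$

## V. Threshold Analysis

Define
$$\Phi(b)=\frac{a-1}{b}\sum_{i=0}^{L-1}(L-i)\Big(1+\frac{m-L-1}{b}\Big)^i .$$
Note that $\Phi(tb)\le\Phi(b)/t$ for $t\ge1$. Let $\epsilon^*$ be the unique solution of $\Phi(e^{\epsilon^*})=1$.

**Theorem 1.** *Let $m>L\ge2$ and $\ln2\le\epsilon'<\epsilon$.*

*(i) If $\epsilon\ge\epsilon^*+\ln4$, then $\mathcal M_\epsilon$ simulates $\mathcal M_{\epsilon'}$.*

*(ii) If $\epsilon\le\epsilon^*-7$, it does not.*

*(iii) For every $\eta>0$ there is a constant $C$ such that, when $m\ge Ce^{\epsilon'}L$, both $\ln4$ and $7$ can be replaced by $\eta$.*

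For fixed $L$ and $\epsilon'$ and $m\to\infty$, the last term of $\Phi$ dominates at the threshold, so
$$\epsilon^*=\Big(1-\frac1L\Big)\ln m+\frac1L\ln(e^{\epsilon'}-1)+o(1).$$
In particular, simulation fails between any two fixed budgets once the item set is large enough.

For the exact results, define
$$B_n(b)={}_3F_2(1-n,\,n,\,1-a;\;2,\,1-b;\;1)=\sum_{k=0}^{n-1}\frac{(1-n)_k(n)_k(1-a)_k}{(2)_k(1-b)_k\,k!}.$$

**Theorem 2.**

*(i) For $L=2$, $\mathcal M_\epsilon$ simulates $\mathcal M_{\epsilon'}$ if and only if $b\ge a+\sqrt{a^2+(a-1)(m-3)}$.*

*(ii) For $L=m-1$ (complete rankings) and $a\ge6$, it does so if and only if $b\ge b_m$, where $b_m$ is the largest real zero of $B_m$. As $a,m\to\infty$, we have $b_m\sim4am^2/j_{1,1}^2$, where $j_{1,1}=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.*

We first study long cycles and then long paths, since each gives an obstruction to simulation.

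### A. Long Cycles

**Lemma 5.** *If $d=0$ and $b>n-1$, then $W(C_n)=aB_n/(b)_n$. For $2\le j<n$,*
$$(j+1)(b-j)(B_j-B_{j+1})=(j-2)(b+j-1)(B_{j-1}-B_j)+2(2j-1)(a-1)B_j.\tag{5}$$

*Proof.* Here $G_\theta$ is a convolution operator on the symmetric group. It acts on the irreducible representation $\lambda$ as the product of $\theta+s$ over the contents $s$ of the boxes of $\lambda$ [16]. Only the hooks $(n-r,1^r)$ have a nonzero character at an $n$-cycle. That character is $(-1)^r$, and the dimension is $\binom{n-1}r$. Fourier inversion gives
$$n!\,W(C_n)=\sum_{r=0}^{n-1}(-1)^r\binom{n-1}{r}\prod_{s=-r}^{n-1-r}\frac{a+s}{b+s}=\frac{(a)_n}{(b)_n}\,{}_3F_2(1-n,1-a,1-b-n;\,1-b,1-a-n;\,1).$$
We apply the transformation [17, Section 3.3]
$${}_3F_2(-k,A,B;D,E;1)=\frac{(E-A)_k}{(E)_k}\,{}_3F_2(-k,A,D-B;\,D,A-E-k+1;\,1).$$
The new series is $B_n$, and the prefactor is $n!\,a/(a)_n$.

Finally, $B_j$ is the Hahn polynomial of degree $j-1$ with parameters $(\alpha,\beta,N)=(1,-1,b-1)$, evaluated at $a-1$. Equation (5) is its three-term recurrence [18, (9.5.3)], which is an identity of rational functions of the parameters. ∎

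**Lemma 6.** *Let $n\ge3$, $\kappa>0$, $u_2>0$ and $u_3,\dots,u_n\ge0$. Put $\omega_j=j(j-1)(2j-1)$, $g_1=0$ and $g_j=(j^3-j)(u_j-u_{j+1})$. If $g_j-g_{j-1}\ge2\kappa\omega_ju_j$ for $2\le j<n$, then $u_2>\dots>u_n$ and $\kappa n(n+1)\le6$.*

*Proof.* We have $g_j\ge g_2>0$, so $u_j$ decreases. Let $\psi_j=n(n-1)-j(j-1)$ and $H_j=2j^2(j^2-1)$. Then $\psi_j-\psi_{j+1}=2j$ and $H_j-H_{j-1}=4\omega_j$. With all sums over $2\le j<n$, two summations by parts give
$$2\kappa\sum\omega_j\psi_ju_j\le\sum\psi_j(g_j-g_{j-1})=\sum H_j(u_j-u_{j+1})\le4\sum\omega_ju_j .$$
Direct summation gives $\sum\omega_j\psi_j=\frac13n(n+1)\sum\omega_j$. Both $\psi_j$ and $u_j$ decrease, so Chebyshev's sum inequality bounds the left side below by $\frac23\kappa n(n+1)\sum\omega_ju_j$. ∎

Suppose that $n\ge3$, $b>n-1$ and $B_2,\dots,B_n\ge0$. Note that $B_2=(b-a)/(b-1)>0$. With $u_j=B_j$, equation (5) becomes
$$(b-j)g_j=(b+j-1)g_{j-1}+2(a-1)\omega_jB_j .$$
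Hence $g_j\ge0$ by induction, and Lemma 6 applies with $\kappa=(a-1)/(b-2)$. It gives
$$b\ge2+\frac{(a-1)n(n+1)}6>n.\tag{6}$$

**Corollary 1.** *If $(m,L)$ is feasible, then $b\ge2+(a-1)(L+1)(L+2)/6$. Consequently, $\mathcal M_\epsilon$ simulates $\mathcal M_{\epsilon'}$ if and only if $(m,L)$ is feasible.*

*Proof.* By Lemma 2, $(n,n)$ is feasible for all $n\le L+1$. Starting from $b>2$, we apply Lemma 5 and (6) successively for $n=3,\dots,L+1$. The resulting bound gives $b-a\ge(L+1)(L+2)/6\ge L-1$, so Lemma 2(iii) applies. ∎

### B. Long Paths

Now let $d\ge1$, and put
$$\xi=\frac{aL^2}b,\qquad \Lambda_n=\frac aQ\sum_{r\ge0,\ i\ge1,\ r+i\le n}q^i=\frac ab\sum_{i=0}^{n-1}(n-i)q^i .$$
Then $\Phi=(1-1/a)\Lambda_L$. For $0\le r\le n\le L$, we have
$$\Lambda_{n-r}\le q^{-r}\Lambda_n,\qquad\Lambda_n\le\xi q^{n-1}.\tag{7}$$

**Lemma 7.** *Suppose that $\xi<1$ and $(m,L)$ is feasible. If $\rho+C_j$ has at most $L$ arcs, and $\pi$ is acyclic with $n\le L$ arcs, then*
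$$(a-1)(1-\xi)q^jV(\rho)\le V(\rho+C_j)\le aq^jV(\rho),\qquad 1-\Lambda_n\le V(\pi)\le1 .$$

*Proof.* The upper bounds follow from Lemma 4(i). Let $\rho$ have $s$ arcs, and hence $s+d$ vertices. We bound the subtracted terms in (3) by Lemma 4(i).

- The splitting terms total at most $a^2\binom j2W(\rho)/b$.
- Any $d-1$ path vertices contribute at most $(q-1)\sum_{t\le j}q^{-t}W(\rho)\le W(\rho)$.
- The other $s+1$ vertices contribute at most $j(s+1)W(\rho)/b$.

Since $a^2\binom j2+j(s+1)\le a^2L^2/2\le(a-1)\xi b$, the first lower bound follows. The bracket in (4) is at most $a\sum_{i\le j}q^i+(n-j)\le a\sum_{i\le n}q^i$. Induction on $n$ gives the second. ∎

**Lemma 8.** *Let $\xi<1$.*

*(i) If $\Lambda_L<1$, or if $\Phi+6\xi^{1/3}<1$, then $(m,L)$ is feasible.*

*(ii) If $(m,L)$ is feasible, then $\Phi\le(1-\xi)^{-1}(1-\sqrt\xi)^{-2}$.*

*Proof.* For $0<\gamma<1$, let $s$ be the largest index in $[0,L]$ with $\Lambda_s\le\gamma$. If $s<L$, then (7) gives $q^{-s}\le\xi/\gamma$.

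(i) Both hypotheses persist as $b$ increases. By Lemma 4(ii), we may assume $W\ge0$ and need to prove $W>0$. By Lemma 7, it suffices to treat acyclic $\pi$, and the claim is immediate if $\Lambda_L<1$.

Otherwise, take $\gamma=\xi^{1/3}$. Then $s<L$, $q^{-s/2}\le\gamma$ and $\Lambda_L\le2\Phi\le2$. Iterate (4) down to the diagram without arcs. The terms $V(\pi')/Q$ total at most $L^2/Q\le\xi$. Every other subtracted term has the form $V(\rho+C_i)/Q$, where $\rho$ is acyclic with $r$ arcs. Each pair $(r,i)$ with $r+i\le L$ occurs at most once. We consider three cases.

**Case 1:** $r>\lfloor s/2\rfloor$. These terms total at most $\Lambda_{L-\lfloor s/2\rfloor-1}\le q^{-s/2}\Lambda_L\le2\gamma$.

**Case 2:** $r\le\lfloor s/2\rfloor$ and $i<\lceil s/2\rceil$. These terms total at most $\Lambda_s\le\gamma$.

**Case 3:** $r\le\lfloor s/2\rfloor$ and $i\ge\lceil s/2\rceil$. In (3), keep only the subtracted terms $W(\rho^{v,t})$ with $t\le\lceil s/2\rceil$, for $d-1$ vertices $v$. Each has $V(\rho^{v,t})\ge1-\gamma$. Hence
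$$V(\rho+C_i)\le q^i\big[a-(1-\gamma)(1-q^{-\lceil s/2\rceil})\big]\le q^i(a-1+2\gamma).$$
These terms total at most $(a-1+2\gamma)\Lambda_L/a\le\Phi+2\gamma$.

Together, the three cases give $V(\pi)\ge1-\Phi-5\gamma-\xi>0$.

(ii) Take $\gamma=\sqrt\xi$. If $s=L$, then $\Phi<1$. Otherwise, (4) and Lemma 7 give
$$0\le V(P_L)=1-\frac1Q\sum_{r+i\le L}V(P_r+C_i)\le1-\Big(1-\frac1a\Big)(1-\xi)(1-\gamma)(\Lambda_L-\Lambda_{L-s-1}),$$
where we kept only the terms with $r\le s$. By (7), $\Lambda_{L-s-1}\le\sqrt\xi\,\Lambda_L$, and the claim follows. ∎

### C. Proof of Theorem 1

By Corollary 1, we only need to decide feasibility.

(i) Here $\Phi\le1/4$. Thus $\Lambda_L\le1/2$ and $\xi<2\Lambda_L\le1$, so Lemma 8(i) applies.

(ii) Suppose that $(m,L)$ is feasible. Since $\ln1000<7$, it suffices to show that $\Phi(1000b)\le1$. Let $n=\lfloor\sqrt{b/(4a)}\rfloor$. If $n\ge L$, then $\xi\le1/4$ and Lemma 8(ii) gives $\Phi(b)\le16/3$, which is enough.

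Now let $n<L$, and put $R=b/(a-1)$ and $h=q-1$. Then $R<8(n+1)^2$. Corollary 1 gives $L(L+1)\le6R$, so $L<7(n+1)$.

**Case 1:** $n\le2$. Proposition 1 for the feasible pair $(d+2,2)$ gives $h\le R<72$. Hence $hL<1512$.

**Case 2:** $n\ge3$. Apply Lemma 8(ii) to the feasible pair $(d+n,n)$, which has the same $q$. Using $q^i\ge ih$, we obtain $h(n^3-n)/(6R)\le16/3$. Hence $hL<1792(n+1)^2/(n^2-n)<4800$.

In both cases,
$$\Phi(1000b)\le\frac{L(L+1)}{2000R}\,e^{hL/1000}\le0.003\,e^{4.8}<1 .$$

(iii) Let $\xi^*$ be the value of $\xi$ at $b^*=e^{\epsilon^*}$. Using $q^i\ge i(q-1)$ again,
$$1=\Phi(b^*)\ge\frac{(a-1)(d-1)(L^3-L)}{6(b^*)^2}\ge(\xi^*)^2\,\frac{d-1}{16aL}.$$
Thus $\xi\to0$ uniformly over $\epsilon\ge\epsilon^*-7$ as $m/(aL)\to\infty$. If $\epsilon\ge\epsilon^*+\eta$, then $\Phi\le e^{-\eta}$ and Lemma 8(i) gives feasibility. If $\epsilon^*-7\le\epsilon\le\epsilon^*-\eta$, then $\Phi\ge e^\eta$ and Lemma 8(ii) excludes it. ∎

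### D. Proof of Theorem 2

Part (i) follows from Proposition 1 and Corollary 1. For part (ii), Lemma 2 lets us work with $d=0$ and $m$ arcs.

**Necessity.** Let $\mathcal U$ be the set of $b>\max(a,m-1)$ with $B_2,\dots,B_m\ge0$. By Corollary 1 and Lemma 5, feasibility implies $b\in\mathcal U$. The set $\mathcal U$ contains all large $b$, and it is closed by (6).

For $b\in\mathcal U$, Lemma 6 gives $B_2>\dots>B_m\ge0$. In terms of $r_j=1-B_{j+1}/B_j$, equation (5) reads
$$r_j=\frac{(j-2)(b+j-1)}{(j+1)(b-j)}\cdot\frac{r_{j-1}}{1-r_{j-1}}+\frac{2(2j-1)(a-1)}{(j+1)(b-j)}.$$
By induction on $j$, we have $0<r_j(b')<r_j(b)\le1$ for $2\le j<m$ and all $b'>b$. Therefore $\mathcal U$ is a half-line, and $B_2,\dots,B_m$ are positive in its interior. At its endpoint some $B_j$ vanishes, and this must be $B_m$. Hence $\mathcal U=[b_m,\infty)$.

**Sufficiency.** By Lemma 4(ii), we may assume that $b>b_m$ and $W\ge0$, and need to prove $W>0$. Build a diagram by adding its cycles one at a time, starting with a longest one. The first cycle has positive weight by Lemma 5. Every later cycle has length $j\le m/2$ and is added to a diagram $\rho$ with $s\le m-j$ arcs. By (3) and Lemma 4(i),
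$$b^jW(\rho+C_j)\ge W(\rho)\Big[a-\frac{a^2\binom j2+js}{b}\Big].$$
For $a\ge6$, the numerator is at most $a^2m^2/8+m^2/4\le a(a-1)m^2/6$. By (6), this is less than $ab$, so the weight stays positive.

**Asymptotics.** Put $b=am^2/t$ with $0<t\le4$. The $k$-th term of $B_m$ tends uniformly to $(-t)^k/(k!(k+1)!)$. Its absolute value is at most $(2t)^k/(k+1)!$, because $|(1-m)_k(m)_k|\le m^{2k}$, $|(1-a)_k|\le a^kk!$ and $|(1-b)_k|\ge(b/2)^k$. Hence $B_m\to J_1(2\sqrt t)/\sqrt t$ uniformly. The limit is positive on $[0,j_{1,1}^2/4)$ and changes sign at $j_{1,1}^2/4<4$. Therefore $am^2/b_m\to j_{1,1}^2/4$. ∎

## VI. Consequences for Data Sharing

In this section, we address three research questions. RQ1: Can another accurate mechanism avoid the obstruction? RQ2: By how much can the smaller budget win? RQ3: Does the obstruction occur at the parameters of [1]?

### A. Other Mechanisms (RQ1)

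The *accuracy* of a mechanism with outputs in $\mathcal X_{m,L}$ is the expected fraction of correct positions for a uniformly random input. We call a mechanism *$\epsilon$-optimal* if it is $\epsilon$-SDP and has the largest accuracy among such mechanisms.

**Theorem 3.** *An $\epsilon$-optimal release and an $\epsilon'$-optimal release that are jointly $\epsilon$-SDP exist if and only if $\mathcal M_\epsilon$ simulates $\mathcal M_{\epsilon'}$.*

*Proof.* Let $f\ge0$ change by a factor of at most $\theta$ between neighbours, and fix $y$ and $\ell$. The histories split into groups, each consisting of one $x$ with $x_\ell=y_\ell$ and its $m-1$ neighbours $(y_\ell\;v)x$. Hence
$$\sum_{x:\,x_\ell=y_\ell}f(x)\le\frac{\theta}{\theta+m-1}\sum_xf(x).\tag{8}$$
So the optimal accuracy at budget $\ln\theta$ is $\theta/(\theta+m-1)$, and $\mathcal E_{\ln\theta}$ attains it by Lemma 1.

Suppose that (8) is an equality for all $\ell$. Then $f$ is multiplied by $\theta$ whenever a wrong position is corrected by $(x_\ell\;y_\ell)$. Such a correction raises $c(x,y)$ by one and spoils no correct position. Therefore $f$ is a multiple of $\theta^{c(\cdot,y)}$.

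Now let $(y,z)$ be a joint release as in the statement. Optimality of $y$ forces each function $x\mapsto\Pr[y,z\mid x]$ to be a multiple of $b^{c(\cdot,y)}$. Summing over $y$ shows that $x\mapsto\Pr[z\mid x]$ lies in $\mathcal C_b$. Optimality of $z$ makes this function a multiple of $a^{c(\cdot,z)}$, and it is nonzero for some $z$. Thus $(m,L)$ is feasible.

Conversely, if $(m,L)$ is feasible, we release $\mathcal E_\epsilon(x)$ and its post-processing from Lemma 2(i). ∎

### B. The Size of the Effect (RQ2)

**Theorem 4.**

*(i) Some post-processing of $\mathcal M_\epsilon$ is within total variation distance $2L^2/m$ of $\mathcal M_{\epsilon'}$ on every input.*

*(ii) For each $\Delta>0$ there is an integer $k\ge2$, with $k=2$ if $\Delta<\ln2$, that has the following property. Let $m\to\infty$ with*
$$\epsilon'=\ln m+O(1),\qquad\epsilon=\epsilon'+\Delta,\qquad L/m^{1-1/k}\to\infty,$$
*and let $x$ be uniform. Then there is a set $\mathcal T$ of pairs of histories such that some rule turns $\mathcal M_{\epsilon'}(x)$ into a $z$ with $(x,z)\in\mathcal T$ with probability $1-o(1)$. Every rule applied to $\mathcal M_\epsilon(x)$ succeeds with probability $o(1)$.*

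*Proof.* (i) Compare $\mathcal M_\epsilon$ with independent RR over $[m]$ in every position. The number of cycles is at least the number of correct positions. Hence $\mathcal M_\epsilon$ gives each history at least $1-L/m$ times its RR probability. RR repeats an item with probability at most $L(L-1)/m$, so the distance is at most $L^2/m$. The same holds at $\epsilon'$, and RR at $\epsilon$ simulates RR at $\epsilon'$.

(ii) Put $\kappa=e^{-\Delta}$. For fixed $n$, $B_n$ tends to $\beta_n={}_2F_1(1-n,n;2;\kappa)$. In particular, $\beta_2=1-\kappa$ and $\beta_3=(1-\kappa)(1-2\kappa)$. By (5), the sequence $\beta_j$ satisfies $g_j-g_{j-1}=2\kappa\omega_j\beta_j$. Lemma 6 shows that it has a negative term. Let $k$ be the least integer with $\beta_{k+1}<0$.

**Step 1: Concentration.** A *shape* is an isomorphism type of diagram with at most $k$ arcs, ignoring isolated vertices. Let $Z_\tau(x,z)$ count the sets $I$ of positions for which $(x_I,z_I)$ has shape $\tau$. Fix any $y,z$, and draw $x$ from $\mathcal E_\epsilon(y)$ or $\mathcal E_{\epsilon'}(y)$. If $\tau$ is connected and $Y$ is a product of boundedly many such counts, then
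$$\mathbb E[Z_\tau Y]\le(1+O(1/m))\,\mathbb EZ_\tau\,\mathbb EY+O(1)\,\mathbb EY.\tag{9}$$

To see this, expand $Z_\tau$ and $Y$ into indicators depending on bounded sets $I$ and $J$ of positions. Call $I$ and $J$ *linked* if they intersect, or if a cycle of $(x_{I\cup J},y_{I\cup J})$ uses positions from both. Given $x$ and $J$, only $O(1)$ positions lie in $J$ or on a cycle of $(x,y)$ of length at most $|I|+|J|$ through $J$. Each position lies in at most $k$ sets counted by $Z_\tau$. So linked pairs contribute $O(Y)$. For unlinked values of $(x_I,x_J)$, the cycle counts add. By (1), their joint probability is at most $1+O(1/m)$ times the product of the marginals. This proves (9).

Since $Z_\tau\le L$ for connected $\tau$, we obtain $\operatorname{Var}Z_\tau=O(\mathbb EZ_\tau)$.

Next, let $\tau$ have components $\tau_1,\dots,\tau_r$, each with $\mathbb EZ_{\tau_i}\to\infty$. Let $s_\tau$ be the number of permutations of the components that preserve their shapes. A copy of a connected shape shares a vertex with $O(1)$ other copies, so
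$$\prod_i(Z_{\tau_i}-O(1))_+\le s_\tau Z_\tau\le\prod_iZ_{\tau_i}.$$
Using concentration on the left and iterating (9) on the right gives
$$s_\tau\,\mathbb EZ_\tau=(1+o(1))\prod_i\mathbb EZ_{\tau_i}.\tag{10}$$

**Step 2: The smaller budget succeeds.** Let $\mu_\tau$ be the mean of $Z_\tau(x,z)$ for $x\sim\mathcal E_{\epsilon'}(z)$. For connected $\tau$ with $j$ arcs, (1) gives $\mu_\tau=\Theta(L^j/m^{j-1})\to\infty$. Define
$$\mathcal T=\{(x,z):\ |Z_\tau(x,z)-\mu_\tau|\le\mu_\tau^{2/3}\text{ for all connected shapes }\tau\}.$$
The channel is symmetric, so for uniform $x$ and $z=\mathcal E_{\epsilon'}(x)$ the deviations are of order $\sqrt{\mu_\tau}$. The mechanism $\mathcal M_{\epsilon'}$ erases at most $L/a=O(1)$ positions on average. Filling them with unused items changes each connected count by at most $k$ per position. This rule succeeds with probability $1-o(1)$.

**Step 3: The larger budget fails.** A rule for $\mathcal M_\epsilon(x)$ is also a randomized rule for $y=\mathcal E_\epsilon(x)$. Given $y$, the input has law $\mathcal E_\epsilon(y)$. Suppose that, along a subsequence, there are $y,z$ for which $x\sim\mathcal E_\epsilon(y)$ satisfies $(x,z)\in\mathcal T$ with probability bounded away from zero. The variance bound forces $\mathbb EZ_\tau=(1+o(1))\mu_\tau$ for connected shapes. By (10), the same holds for all shapes.

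Restrict $x,y,z$ to a uniformly random ordered tuple of $k$ positions, and relabel the items uniformly at random. Call the result $x',y',z'$. Given $(y',z')$, the word $x'$ has law $\mathcal E_\epsilon(y')$. Hence $f(x')=\Pr[x'\mid z']$ lies in $\mathcal C_b(m,k)$. The law of $(x',z')$ is uniform on each shape $\tau$, with total mass $\mathbb EZ_\tau/\binom Lk$. After rescaling, therefore, $f(x')=(1+o(1))\,a^{c(x',z')}$ uniformly in $x'$.

Put $n=k+1$, and restrict to $n$ items that include those of $z'$. By Lemma 2(ii), we obtain $f\in\mathcal C_b(n,n)$ with the same estimate, so $G_b^{-1}f\ge0$.

Let $D=n-c$, which is the transposition metric on permutations. The matrix $G_b/b^n$ has entries $b^{-D}$. Its Neumann series and the triangle inequality give $G_b^{-1}(u,v)=O(b^{-n-D(u,v)})$. Choose $u$ such that the diagram of $(u,z')$ is $C_n$. By the triangle inequality again and Lemma 5,
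$$(G_b^{-1}f)(u)=W(C_n)+o(b^{1-n})=(\kappa\beta_n+o(1))\,b^{1-n}<0 .$$
This is a contradiction. ∎

### C. The Parameters of PriCDSR (RQ3)

The Book domain in [1] has $m=236{,}049$ items. The table below evaluates Proposition 1, Corollary 1 and Lemma 8 at budgets used there. Lemma 2(ii) extends each conclusion to the stated range of lengths.

| $\epsilon$ | $\epsilon'$ | Simulation possible | Simulation impossible |
|---|---|---|---|
| 2 | 1 | for no $L\ge2$ | $L\ge2$ |
| 5 | 1 or 2 | for no $L\ge2$ | $L\ge2$ |
| 10 | 1 or 2 | $L\le4$ | $L\ge5$ |
| 10 | 5 | $L=2$ | $L\ge4$ |
| 20 | 10 | $L\le148$ | $L\ge363$ |

We make two observations. (1) A smaller budget never simulates a larger one, because post-processing preserves SDP. Hence the releases at budgets $1,2,5,10$ are pairwise incomparable for $L\ge5$. (2) By Theorem 4(i), the discrepancy for one short history is small. We therefore do not claim that it explains the non-monotone scores in [1].

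## VII. Conclusions and Future Work

We have determined when the PriCDSR release at one budget contains the release at a smaller budget. Unlike for RR, this requires a gap that grows with both the length of the history and the number of items. No optimally accurate SDP mechanism avoids this gap, and for long histories the failure can be total.

Several questions remain open. Outside the cases of Theorem 1(iii) and Theorem 2, we locate the threshold only within a window of constant width, which we have not optimized. We do not treat $\epsilon'<\ln2$. For gaps of at least $\ln2$, the two parts of Theorem 4 do not determine the length at which approximate simulation breaks down.

## References

[1] Z. Lin, W. Pan and Z. Ming, "Privacy-preserving cross-domain sequential recommendation," arXiv:2401.15369, 2024.

[2] Q. Ye, H. Hu, N. Li, X. Meng, H. Zheng and H. Yan, "Beyond value perturbation: Local differential privacy in the temporal setting," *IEEE INFOCOM*, 2021.

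[3] A. Benvenuti, H. Rao and M. Hale, "Differential privacy for symbolic trajectories via the permute-and-flip mechanism," arXiv:2603.28903, 2026.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[5] K. Chatzikokolakis, N. Fernandes and C. Palamidessi, "Comparing systems: Max-case refinement orders and application to differential privacy," *IEEE CSF*, 2019.

[6] X. Xiao, Y. Tao and M. Chen, "Optimal random perturbation at multiple privacy levels," *Proc. VLDB Endow.*, 2009.

[7] M. Pan, "Randomized response with gradual release of privacy budget," arXiv:2401.13952, 2024.

[8] F. Koufogiannis, S. Han and G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, 2016.

[9] J. D. Andersson, L. Retschmeier, B. Nelson and R. Pagh, "Private lossless multiple release," arXiv:2505.22449, 2025.

[10] S. Wang et al., "Multi-tier differential private query release," arXiv:2606.15543, 2026.

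[11] W. J. Ewens, "The sampling theory of selectively neutral alleles," *Theor. Popul. Biol.*, 1972.

[12] A. De, R. O'Donnell and R. A. Servedio, "Learning sparse mixtures of rankings from noisy information," arXiv:1811.01216, 2018.

[13] B. Collins and S. Matsumoto, "Weingarten calculus via orthogonality relations: New applications," *ALEA*, 2017.

[14] F. D. Cunden, F. Mezzadri, N. O'Connell and N. Simm, "Moments of random matrices and hypergeometric orthogonal polynomials," *Commun. Math. Phys.*, 2019.

[15] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis and C. Palamidessi, "On the relation between differential privacy and quantitative information flow," *ICALP*, 2011.

[16] A.-A. A. Jucys, "Symmetric polynomials and the center of the symmetric group ring," *Rep. Math. Phys.*, 1974.

[17] G. E. Andrews, R. Askey and R. Roy, *Special Functions*. Cambridge University Press, 1999.

[18] R. Koekoek, P. A. Lesky and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
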